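# Limits of First-Quadrant Schemes for Investment Models with Transaction Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tourin and Zariphopoulou (1994) solve the infinite horizon investment-consumption problem with proportional transaction costs on a grid in the first quadrant, assuming that the investor never keeps a debt. We determine how far this assumption holds, for one lognormal stock and nonnegative Inada utilities satisfying Merton's growth condition. Let $y^*(z)$ be the frictionless stock holding at wealth $z$. Whatever the costs, the largest debt kept is at least $\sup_z(y^*(z)/K-z)$, for an explicit market constant $K$, and at most $\sup_z(y^*(z)-z)$. The upper bound is the limit for vanishing costs. Hence the assumption holds at all costs exactly when the frictionless investor never borrows. In an explicit range of markets, we construct analytic utilities for which the debt is unbounded at small costs and zero at larger ones. When the assumption fails, the error of every local, monotone and consistent scheme on a large rectangle in the quadrant stays bounded away from zero.

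## 1. Introduction

This paper concerns an investor who holds a bond and a stock, pays proportional fees on trades, and consumes over an infinite horizon. For a power utility the problem reduces to one dimension. For general utilities it does not, and Tourin and Zariphopoulou (1994) proposed a finite difference scheme on a rectangle in the first quadrant of the portfolio plane. They assume that the no-transaction region lies between the axes, and accordingly impose the sell condition on one axis and the buy condition on the other. They note that this assumption can fail and leave that case aside.

We ask when the assumption is true, by how much it can fail, and what its failure does to a scheme.

The bond earns interest $r>0$. The stock price satisfies $dS_t=bS_t\,dt+\sigma S_t\,dW_t$, with $b>r$, $\sigma>0$ and $S_0=1$. We write
$$\theta=\frac{b-r}{\sigma},\qquad m=\frac{b-r}{\sigma^2}.$$
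Purchases and sales are charged at rates $\lambda\ge0$ and $\mu\in[0,1)$, not both zero. We value the stock at its bid price, so that the costs enter only through $\kappa=(1+\lambda)/(1-\mu)>1$. The holdings $x_t$ in the bond and $y_t$ in the stock satisfy
$$dx_t=(rx_t-C_t)\,dt-\kappa\,dM_t+dN_t,\qquad dy_t=by_t\,dt+\sigma y_t\,dW_t+dM_t-dN_t,\tag{1.1}$$
and start from $(x,y)$ at time $0-$.

The consumption rate $C\ge0$ is progressively measurable for the Brownian filtration and locally integrable. The cumulative purchases $M$ and sales $N$ are adapted, nondecreasing and right continuous. A policy is *admissible* if the state stays in the closure of
$$\Omega=\{(x,y):x+y>0,\ x+\kappa y>0\}.$$
The value function $u(x,y)$ is the supremum of $E\int_0^\infty e^{-\beta t}U(C_t)\,dt$ over admissible policies.

Throughout, a *utility* is a continuous, concave, strictly increasing function $U:[0,\infty)\to[0,\infty)$, of class $C^2$ on $(0,\infty)$, with $U'(0+)=\infty$ and $U'(\infty)=0$. We also require that, for some $\gamma\in(0,1)$,
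$$U(c)\le \text{const}\,(1+c)^\gamma,\qquad \beta>r\gamma+\frac{\gamma\theta^2}{2(1-\gamma)}.\tag{1.2}$$
This is the setting of Tourin and Zariphopoulou, with their finiteness condition (1.7) replaced by Merton's.

For a function $g$ on $[0,\infty)$, put $\tilde g(q)=\sup_{z\ge0}(g(z)-qz)$. The Hamilton-Jacobi-Bellman equation is $\min\{L_0u,L_1u,L_2u\}=0$, where
$$L_0\phi=\beta\phi-\tfrac12\sigma^2y^2\phi_{yy}-by\phi_y-rx\phi_x-\tilde U(\phi_x),\qquad L_1\phi=\kappa\phi_x-\phi_y,\qquad L_2\phi=\phi_y-\phi_x .$$

Along each line $x+y=z$, the function $u$ is concave and nondecreasing in $y$. Let $F(z)$ be its supremum there. The *sell region* is
$$\mathcal S=\{(x,y)\in\Omega:u(x,y)=F(x+y)\}.$$
A point of differentiability belongs to $\mathcal S$ exactly when $L_2u=0$. The *maximal debt* is
$$D(\kappa)=\min\{\ell\ge0:\ \Omega\cap\{x\le-\ell\}\subset\mathcal S\},$$
with $D(\kappa)=\infty$ if there is no such $\ell$.

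Short positions always lie in the buy region (Lemma 3.3). The *first-quadrant assumption*, in the form in which the scheme uses it, is therefore $D(\kappa)=0$.

Let $v$ be the value function without costs, and let $y^*(z)=-mv'(z)/v''(z)$ be the corresponding optimal stock holding. Both are given by quadratures.

THEOREM 1.1. *Let $K=\max\{3/2,\,1+m\}$. For every utility and every $\kappa>1$,*
$$\sup_{z>0}\Big(\frac{y^*(z)}{K}-z\Big)\ \le\ D(\kappa)\ \le\ D^*:=\sup_{z>0}\big(y^*(z)-z\big).\tag{1.3}$$
*Moreover, $D(\kappa)\to D^*$ as $\kappa\downarrow1$. If $D^*<\infty$, then imposing $x_t\ge-D^*$ and $y_t\ge0$ for all $t\ge0$ does not change $u$ in $\Omega$.*

Transaction costs thus never increase the maximal debt, and they can remove only a limited amount of leverage. For example, suppose that $b-r\le\sigma^2/2$. If the frictionless investor holds more than 150% of wealth in stock at one level of wealth, then the first-quadrant assumption fails at every cost.

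The constant $K$ cannot be replaced by $1$.

THEOREM 1.2. *Suppose that $m<1$ and $\beta>(1-m)(b+r)/2$. Let $\kappa_0>1$ and $\varepsilon>0$. There are a utility $U$, real analytic on $(0,\infty)$ and with relative risk aversion everywhere within $\varepsilon$ of $m$, and a number $\kappa_1>1$ such that*
$$D(\kappa)=\infty\quad\text{for }1<\kappa<\kappa_1,\qquad D(\kappa)=0\quad\text{for }\kappa\ge\kappa_0 .$$

In every other market, the validity of the assumption depends neither on the utility nor on the costs (Corollary 4.1). When it fails, refining the mesh does not help (Theorem 5.1).

For power utilities the question has been settled. Borrowing occurs exactly when the constant proportion of Merton (1971) exceeds one, whatever the costs. This goes back to Davis and Norman (1990) and Shreve and Soner (1994). The full classification is due to Choi, Sîrbu and Žitković (2013) and to Hobson, Tse and Zhu (2019), whose criterion for leverage is the closest earlier result. Herdegen, Hobson and Tse (2024) treat homothetic recursive preferences, and Li (2026) studies how the boundaries depend on the costs for power utility over a finite horizon. All these works use homotheticity to remove one variable.

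For general utilities, Soner and Touzi (2013) and Kallsen and Muhle-Karbe (2017) describe the no-transaction region for small costs as a band of width of order $(\kappa-1)^{1/3}$ around the curve $y=y^*(z)$. The leading coefficient vanishes where $(y^*)'=1$, and in particular at an interior maximum of the frictionless debt. These expansions therefore do not decide our question even for small costs. We know of no earlier bound like (1.3) for general utilities.

Our starting point is the comparison of $u$ with Merton's value function, which Tourin and Zariphopoulou use to construct a supersolution. After a Legendre transform, the gap between the two is an excessive function of a one-dimensional diffusion. The upper bound comes from the Harnack inequality for such functions. The lower bound also uses the fact that any policy can be carried out ahead of schedule. Neither argument needs smoothness of $u$ or of the free boundaries.

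Section 2 collects basic facts, and Section 3 proves Theorem 1.1. Section 4 treats special utilities and proves Theorem 1.2. Section 5 gives the lower bound for numerical schemes, and Section 6 concludes.

## 2. Basic properties of the value functions

Subtracting a constant, we assume that $U(0)=0$. The function $I=-\tilde U'$ (right derivative) is positive and nonincreasing. Let $s_-<0$ and $s_+>1$ be the roots of
$$\tfrac12\theta^2s(s-1)+(\beta-r)s-\beta=0,\tag{2.1}$$
and put
$$\nu_-=m(1-s_-),\qquad \nu_+=m(s_+-1),\qquad \nu=\nu_-+\nu_+ .$$
The condition on $\beta$ in (1.2) says that $s_-<-\gamma/(1-\gamma)$. If $m\ge1$, then $\nu_->1$. Evaluating (2.1) at $s=1-1/m$ when $m<1$, we find in all cases
$$\nu_-\le1\iff\beta\le(1-m)\frac{b+r}2 .\tag{2.2}$$

We recall the frictionless solution from Karatzas, Lehoczky, Sethi and Shreve (1986); see also Karatzas and Shreve (1998, Section 3.9). Its martingale proof needs no more regularity of $U$ than we have assumed. Let $q_t=q\exp((\beta-r-\theta^2/2)t-\theta W_t)$. Then
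$$\tilde v(q)=E\int_0^\infty e^{-\beta t}\tilde U(q_t)\,dt\le\text{const}\,\big(1+q^{-\gamma/(1-\gamma)}\big),\tag{2.3}$$
and $\tilde v$ is a $C^2$ solution of $\mathcal A\tilde v=\tilde U$, where
$$\mathcal Ag=\beta g-(\beta-r)qg'-\tfrac12\theta^2q^2g''.$$

Put $Z=-\tilde v'$ and $Y=mq\tilde v''>0$. The optimal wealth, stock holding and consumption are $Z(q_t)$, $Y(q_t)$ and $I(q_t)$. In particular, $y^*(Z(q))=Y(q)$. Explicitly,
$$Z=Z_-+Z_+,\qquad Y=\nu_-Z_--\nu_+Z_+,\tag{2.4}$$
where
$$Z_-(q)=\frac{2}{(b-r)\nu}\int_0^1t^{-s_-}I(qt)\,dt,\qquad Z_+(q)=\frac{2}{(b-r)\nu}\int_1^\infty t^{-s_+}I(qt)\,dt.$$
It follows that
$$0<Y\le\nu_-Z.\tag{2.5}$$
Letting $z\to0$ shows that both suprema in (1.3) are nonnegative.

For $0\le\ell<\infty$, let $u^\ell$ be the value function on $\bar\Omega$ when policies must also satisfy $x_t\ge-\ell$ and $y_t\ge0$ for all $t\ge0$. An initial trade may be needed to meet these constraints. Let $f^\ell(z)$ be the supremum of $u^\ell$ on the line $x+y=z$. From now on, $(w,f)$ denotes either $(u,F)$ or $(u^\ell,f^\ell)$.

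PROPOSITION 2.1.

(i) *The function $w$ is concave and is not increased by a trade. Moreover, $0\le w(x,y)\le\min\{v(x+y),v(x+\kappa y)\}$.*

(ii) *The function $f$ is concave and strictly increasing, and $U(rz)/\beta\le f(z)\le v(z)$. Every $q>0$ is a supergradient of $f$ at some $z>0$.*

(iii) *We have $u^\ell(x,y)=f^\ell(x+y)$ for $x\le-\ell$, and $u^\ell(x,y)=u^\ell(x+\kappa y,0)$ for $y\le0$.*

*Proof.* Concavity follows from the linearity of (1.1) and the convexity of the constraints. Any trade can be made at time $0$.

Let $z_t$ be $x_t+y_t$ or $x_t+\kappa y_t$. By Itô's formula, the process in brackets below is a nonnegative local supermartingale. Hence
$$E\Big[\int_0^te^{-\beta s}q_sC_s\,ds+e^{-\beta t}q_tz_t\Big]\le qz_{0-}.\tag{2.6}$$
Since $U(C_s)\le\tilde U(q_s)+q_sC_s$, we get $w\le\tilde v(q)+qz_{0-}$ for all $q>0$. This proves (i).

Holding only the bond and consuming the interest gives the lower bound in (ii). Since $v(0+)=0$, $U'(0+)=\infty$ and $v$ is sublinear, the slopes of $f$ run from $\infty$ to $0$. If $f$ were eventually constant, it would reach $U(\infty)/\beta$, which is larger than every value of $v$. So $f$ is strictly increasing.

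Finally, a policy allowed for $u^\ell$ must sell at least $-\ell-x$ at time $0$ if $x\le-\ell$, and must buy at least $-y$ if $y\le0$. This gives (iii). ∎

We use two standard facts, which require only that the value be finite. See Proposition 2.3 and Theorem 3.2 of Tourin and Zariphopoulou (1994), or Chapter 4 of Kabanov and Safarian (2009).

The first is the *dynamic programming principle*: for $(x,y)\in\Omega$ and bounded stopping times $\vartheta$,
$$w(x,y)=\sup E\Big[\int_0^\vartheta e^{-\beta t}U(C_t)\,dt+e^{-\beta\vartheta}w(x_\vartheta,y_\vartheta)\Big].\tag{2.7}$$
The usual proof also covers $u^\ell$. Indeed, $u^\ell$ is continuous in $\Omega$, and a policy allowed at one point is allowed at every coordinatewise larger point. Nearly optimal continuations can therefore be chosen from a countable family.

The second is the *subsolution property* of $u$. If $\phi$ is $C^2$ and $u-\phi$ has a local maximum equal to $0$ at $X\in\Omega$, then $\min_iL_i\phi(X)\le0$. We do not use any uniqueness theorem.

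Suppose that a policy with constant consumption rate is allowed for a short time. Suppose also that $w$ lies above a smooth function on the set where this policy moves, with equality at the starting point. Then (2.7) and Itô's formula give the usual supersolution inequality for that function. We call this *testing* the policy. It applies in particular wherever $w$, restricted to that set, is *twice differentiable*, by which we mean that it has a second order Taylor expansion. Concave functions are twice differentiable almost everywhere.

PROPOSITION 2.2. *If $\psi\ge0$ is concave in $\Omega$ and $\min_iL_i\psi\ge0$ almost everywhere, then $u\le\psi$ in $\Omega$.*

*Proof.* The singular part of the measure $\psi_{yy}$ is nonpositive. Therefore, for each $c\ge0$,
$$\beta\psi-\tfrac12\sigma^2y^2\psi_{yy}-by\psi_y-(rx-c)\psi_x\ge U(c)\tag{2.8}$$
in the sense of distributions.

We regularize in a way that preserves (2.8), in the spirit of Krylov (2000). Let $\omega$ be a smooth probability density with compact support in $(0,\varepsilon)^2$, and put
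$$\Phi(x,y,p_0,p)=\iint\psi(x+\xi p_0,\,y+\eta p)\,\omega(\xi,\eta)\,d\xi\,d\eta .$$
This function is smooth near $\bar\Omega\times(0,\infty)^2$ and is not increased by trades.

The process $(x_t+\xi e^{rt},y_t+\eta S_t)$ solves (1.1) with the same policy as $(x_t,y_t)$. Accordingly, the generator of $(x_t,y_t,e^{rt},S_t)$ applied to $\Phi$ is the $\omega$-average of the generator of $(x_t,y_t)$ applied to $\psi$. By (2.8) and Itô's formula,
$$e^{-\beta t}\Phi(x_t,y_t,e^{rt},S_t)+\int_0^te^{-\beta s}U(C_s)\,ds$$
is a nonnegative local supermartingale. Thus $u(x,y)\le\Phi(x,y,1,1)$, and we let $\varepsilon\to0$. ∎

PROPOSITION 2.3. *For every $z>0$, $F(z)\to v(z)$ as $\kappa\downarrow1$.*

*Proof.* Write $z=Z(q)$ and fix $t_1>0$. The frictionless optimal number of shares $Y(q_t)/S_t$ is positive and continuous. Freeze it on each of $j$ equal subintervals of $[0,t_1]$, and keep the consumption $I(q_t)$.

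Without costs, the resulting wealth converges to $Z(q_t)>0$ as $j\to\infty$, uniformly on $[0,t_1]$ in probability. For fixed $j$, the costs are $\kappa-1$ times a finite random variable. Choosing $j$ large and then $\kappa$ close to $1$, we keep wealth positive on $[0,t_1]$ with probability as close to one as we wish.

At time $t_1$, or as soon as wealth would cease to be positive, omit any purchase, liquidate and stop consuming. This policy is admissible. Since $U\ge0$, we obtain
$$\liminf_{\kappa\downarrow1}F(z)\ge E\int_0^{t_1}e^{-\beta t}U(I(q_t))\,dt.$$
Now let $t_1\to\infty$ and recall that $F\le v$. ∎

## 3. Bounds on the maximal debt

For $z>0$ and a supergradient $q$ of $f$ at $z$, define
$$\hat y=\frac{2}{(b-r)q}\big[\beta f(z)-rzq-\tilde U(q)\big]=\frac{2}{(b-r)q}\big[\beta\tilde f(q)+(\beta-r)qz-\tilde U(q)\big].\tag{3.1}$$
With $v$ in place of $f$, this formula gives $y^*(z)$, because $\mathcal A\tilde v=\tilde U$. So $\hat y$ is the stock holding that Merton's equation would impute to an investor with value $f$.

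If $f$ is twice differentiable at $z=x+y$, then
$$L_0[f(x+y)]=\tfrac12(b-r)f'(z)H(y),\qquad H(y)=\hat y-2y+ay^2,\qquad a=-\frac{f''(z)}{mf'(z)}\ge0.\tag{3.2}$$

Let $\Delta=\tilde v-\tilde f$, so that $0\le\Delta\le\tilde v$.

LEMMA 3.1. *We have $\mathcal A\Delta\ge0$ wherever $\Delta$ is twice differentiable. Either $\Delta\equiv0$ or $\Delta>0$ everywhere. If $q$ is a supergradient of $f$ at $z$, define $P$ and $Q$ by*
$$\frac{\Delta(q)}q=\frac{P}{|s_-|}+\frac Q{s_+},\qquad z=Z(q)-P+Q.\tag{3.3}$$
*Then $P\ge0$, $Q\ge0$, and*
$$\hat y=Y(q)-\nu_-P-\nu_+Q.\tag{3.4}$$

*Proof.* In (2.7), take $\vartheta=t$ and use $w(x_t,y_t)\le\tilde f(q_t)+q_t(x_t+y_t)$. Together with (2.6), this gives
$$\tilde f(q)\le E\Big[\int_0^te^{-\beta s}\tilde U(q_s)\,ds+e^{-\beta t}\tilde f(q_t)\Big].$$
By (2.3), $\tilde v$ satisfies the same relation with equality. Hence $e^{-\beta t}\Delta(q_t)$ is a continuous nonnegative supermartingale. Itô's formula, applied to a parabola touching $\Delta$ from below, gives the first assertion.

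The next step is the classical Harnack inequality for excessive functions in one dimension; compare Dayanik and Karatzas (2003). Let $\vartheta$ be the time at which $q_t$ first hits $q'$. Then $Ee^{-\beta\vartheta}$ equals $(q/q')^{s_+}$ if $q<q'$, and $(q/q')^{s_-}$ if $q>q'$. By optional stopping, $q^{-s_+}\Delta$ is nonincreasing and $q^{-s_-}\Delta$ is nondecreasing.

This proves the second assertion. It also gives $s_-\Delta\le q\Delta'\le s_+\Delta$ for both one-sided derivatives. The number $z-Z(q)$ lies between these derivatives, so
$$s_-\Delta\le q(z-Z)\le s_+\Delta .$$
These two inequalities say that $Q\ge0$ and $P\ge0$.

Finally, (3.1) and $\mathcal A\tilde v=\tilde U$ give
$$\tfrac12(b-r)(Y-\hat y)=\beta\,\Delta/q-(\beta-r)(z-Z).$$
Insert (3.3) and use $\beta-(\beta-r)s_\pm=\frac12m(b-r)s_\pm(s_\pm-1)$. The result is (3.4). ∎

The next lemma carries out a policy's trades ahead of schedule and keeps its withdrawals in the bond until they are due. For power utilities it corresponds to the bound of Shreve and Soner (1994) which places the sell boundary at no more than twice Merton's proportion.

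LEMMA 3.2. *For $f=F$ we have $\hat y\ge0$.*

*Proof.* Fix $c\ge0$ and $\delta>0$. Take an admissible policy $(C,M,N)$ with trajectory $(x_t,y_t)$ and $x+y=z$. Define $\bar C_t=c$ for $t<\delta$ and $\bar C_t=C_{t-\delta}$ for $t\ge\delta$. The process
$$R_t=\int_t^{t+\delta}e^{-r(s-t)}\bar C_s\,ds$$
is nonnegative and adapted, and $dR_t=(rR_t+e^{-r\delta}C_t-\bar C_t)\,dt$.

Therefore $(e^{-r\delta}x_t+R_t,\ e^{-r\delta}y_t)$ solves (1.1) for the policy $(\bar C,e^{-r\delta}M,e^{-r\delta}N)$, and it stays in $\bar\Omega$. Taking the supremum over the original policy and position gives
$$F\Big(z+(1-e^{-r\delta})\Big(\frac cr-z\Big)\Big)\ge\frac{1-e^{-\beta\delta}}\beta\,U(c)+e^{-\beta\delta}F(z).$$
Bound the left side by the supporting line of slope $q$, divide by $\delta$, and let $\delta\to0$. We get $\beta F(z)-rzq\ge U(c)-cq$ for every $c\ge0$. ∎

We next give a sufficient condition and a necessary condition for $D(\kappa)\le\ell$. In both, $n=z+\ell$ denotes the stock holding of an investor with wealth $z$ and debt $\ell$.

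LEMMA 3.3. *Suppose that, for $f=f^\ell$, we have $\hat y\le n$ at every point of differentiability. Then $u=u^\ell$ in $\Omega$, and $D(\kappa)\le\ell$. With or without this hypothesis, $u(x,y)=u(x+\kappa y,0)$ in $\Omega\cap\{y\le0\}$.*

*Proof.* We apply Proposition 2.2 to $u^\ell$. The inequalities $L_1u^\ell\ge0$ and $L_2u^\ell\ge0$ hold almost everywhere by Proposition 2.1. We check $L_0u^\ell\ge0$ almost everywhere in three regions.

In $\{x>-\ell,\ y>0\}$, we test the policies that do not trade.

In $\{y<0\}$, we have $u^\ell=g(\zeta)$, where $\zeta=x+\kappa y$ and $g=u^\ell(\cdot,0)$. Testing the policies that hold only the bond gives $\beta g-r\zeta g'-\tilde U(g')\ge0$. Hence
$$L_0u^\ell\ge-(b-r)\kappa yg'-\tfrac12\sigma^2\kappa^2y^2g''\ge0.$$

In $\{x<-\ell\}$, we have $u^\ell=f^\ell(z)$ and $y>n$. Test the policies that consume at rate $c$ and sell at rate $c+r\ell$, so that $x_t=-\ell$. This gives $H(n)\ge0$ wherever $f^\ell$ is twice differentiable. Then $an^2\ge2n-\hat y\ge n$, so $H'(n)=2(an-1)\ge0$. Since $H$ is convex, $H\ge0$ on $[n,\infty)$.

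Thus $u\le u^\ell$, and the reverse inequality is clear. Proposition 2.1(iii) now gives $D(\kappa)\le\ell$.

For the last assertion, repeat the proof with the constraint $y_t\ge0$ alone. The third region is then absent. ∎

LEMMA 3.4. *Suppose that $D(\kappa)\le\ell<\infty$, and let $f=F$. At every point where $F$ is twice differentiable, $F''<0$, and $T=-mF'/F''$ satisfies*
$$T\le n,\qquad T-\hat y\le\frac{(n-T)^2}T.\tag{3.5}$$
*In particular, $(z+\ell)^mF'(z)$ is nonincreasing, for either one-sided derivative $F'$.*

*Proof.* Fix such a point $z$. Since $u=F(x+y)$ for $x\le-\ell$, testing the policies that do not trade gives $H\ge0$ on $[n,\infty)$. This forces $a>0$, and $T=1/a$ is the minimum point of $H$. The inequality $H(n)\ge0$ is the second part of (3.5).

We claim that $H(\bar y)\le0$ for some $\bar y\le n$. For $\eta>0$, put
$$\psi(\zeta)=F(z)+F'(z)(\zeta-z)+\tfrac12(F''(z)+\eta)(\zeta-z)^2.$$
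On a small compact interval $J$ around $z$, the function $F-\psi$ has a strict maximum $0$ at $z$. For small $\varepsilon>0$, consider
$$u(x,y)-\psi(x+y)-\varepsilon y\qquad\text{on }\Omega\cap\{x+y\in J\}.$$
This function equals $-\varepsilon n$ at $(-\ell,n)$. Near the line $x+\kappa y=0$, it is below a negative constant, by Proposition 2.1(i). For $x\le-\ell$, it decreases in $y$ when $x+y$ is fixed.

It therefore attains its maximum at a point $(x_\varepsilon,y_\varepsilon)\in\Omega$ with $x_\varepsilon\ge-\ell$. These points are bounded. As $\varepsilon\to0$, we have $x_\varepsilon+y_\varepsilon\to z$ and $u(x_\varepsilon,y_\varepsilon)\to F(z)$.

The test function $\phi=\psi(x+y)+\varepsilon y+\text{const}$ has $L_2\phi=\varepsilon>0$ and $L_1\phi=(\kappa-1)\psi'-\varepsilon>0$. The subsolution property thus gives $L_0\phi(x_\varepsilon,y_\varepsilon)\le0$. Letting $\varepsilon\to0$ and then $\eta\to0$ along subsequences proves the claim.

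If $T>n$, then $H(T)<H(\bar y)\le0$, which contradicts $H\ge0$ on $[n,\infty)$. Hence $T\le n$.

Finally, the nonincreasing function $\log F'$ has derivative at most $-m/(z+\ell)$ almost everywhere. This gives the last assertion. ∎

*Proof of Theorem 1.1.*

i) *The upper bound.* Suppose that $\ell=D^*$ is finite, and apply Lemma 3.1 to $f^\ell$. By (3.3) and (3.4),
$$\hat y-z=Y-Z-(\nu_--1)P-(\nu_++1)Q.\tag{3.6}$$
If $\nu_-\ge1$, this is at most $Y-Z\le\ell$. If $\nu_-<1$, then (2.5) gives
$$\hat y-z\le\hat y-\nu_-z=Y-\nu_-Z-\nu Q\le0 .$$
In both cases, Lemma 3.3 gives $u=u^\ell$ and $D(\kappa)\le D^*$.

ii) *The limit.* Suppose that $D(\kappa_j)\le\ell<\infty$ along a sequence $\kappa_j\downarrow1$. By Proposition 2.3 and concavity, the derivatives of the corresponding functions $F$ converge to $v'$. By Lemma 3.4, $(z+\ell)^mv'(z)$ is then nonincreasing. This means that $y^*(z)\le z+\ell$ for all $z$. Hence $\liminf_{\kappa\downarrow1}D(\kappa)\ge D^*$.

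iii) *The lower bound.* Suppose that $\ell=D(\kappa)$ is finite. We must prove
$$Y\le K(Z+\ell).\tag{3.7}$$
By (2.5), we may assume that $\nu_->K$.

Take $f=F$. By Lemma 3.4, $F$ is strictly concave, so each $q>0$ determines a unique $z=z(q)$. The function $z(q)$ is nonincreasing, while $(z(q)+\ell)q^{1/m}$ is nondecreasing. Hence $z$ is locally Lipschitz, and so are $P$ and $Q$.

We use the variable $\xi=-m^{-1}\log q$ and denote derivatives in $\xi$ by dots. Then $\dot Z=Y$. For almost every $\xi$, put
$$T=\dot z=\dot n\ge0,\qquad \alpha=T-\hat y.$$
Where $T>0$, the function $F$ is twice differentiable at $z(q)$, and $T$ is the quantity in Lemma 3.4. We claim that, almost everywhere,
$$0\le\alpha\le\min\{T,\ n-T\},\qquad\text{and hence}\qquad\hat y\le T\le n.\tag{3.8}$$
Indeed, (3.1) gives $\mathcal A\Delta=\frac12(b-r)q\alpha$, so $\alpha\ge0$ by Lemma 3.1. Lemma 3.2 gives $\alpha\le T$, which suffices when $T\le n/2$. When $T>n/2$, (3.5) gives $\alpha\le(n-T)^2/T\le n-T$.

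Next we differentiate the two identities in (3.3). Using (3.4) and $\Delta'=z-Z$, we obtain
$$\frac{\dot P-\nu_-P}{|s_-|}+\frac{\dot Q+\nu_+Q}{s_+}=0,\qquad(\dot Q+\nu_+Q)-(\dot P-\nu_-P)=\alpha .$$
Since $m|s_-|=\nu_--m$ and $ms_+=\nu_++m$, it follows that
$$\dot P=\nu_-P-\frac{\nu_--m}\nu\,\alpha,\qquad\dot Q=-\nu_+Q+\frac{\nu_++m}\nu\,\alpha .$$

By (3.3) and (2.3),
$$0\le e^{-\nu_-\xi}P\le|s_-|q^{-s_-}\tilde v\to0\quad(\xi\to\infty),\qquad 0\le e^{\nu_+\xi}Q\le s_+q^{-s_+}\tilde v\to0\quad(\xi\to-\infty).$$
Therefore
$$P(\xi)=\frac{\nu_--m}\nu\int_\xi^\infty e^{-\nu_-(t-\xi)}\alpha(t)\,dt,\qquad Q(\xi)=\frac{\nu_++m}\nu\int_{-\infty}^\xi e^{\nu_+(t-\xi)}\alpha(t)\,dt.\tag{3.9}$$

From (3.8) we have
$$(2\nu_--1)\alpha\le(\nu_--1)T+\nu_-(n-T)=\nu_-n-\dot n,$$
$$(2\nu_++1)\alpha\le(\nu_++1)T+\nu_+(n-T)=\nu_+n+\dot n.$$
With these bounds the integrands in (3.9) become exact derivatives. Since $n>0$, integration gives
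$$P\le\frac{B_-n}\nu,\qquad Q\le\frac{B_+n}\nu,\qquad\text{where}\quad B_-=\frac{\nu_--m}{2\nu_--1},\quad B_+=\frac{\nu_++m}{2\nu_++1}.$$
Using (3.3), (3.4) and $\hat y\le n$, we conclude that
$$\begin{aligned}Y-K(Z+\ell)&=\hat y-Kn+(\nu_--K)P+(\nu_++K)Q\\&\le\frac n\nu\Big[(\nu_--K)B_-+(\nu_++K)B_+-(K-1)\nu\Big].\end{aligned}$$

If $m\ge1/2$, then $B_-$ and $B_+$ are at most $m=K-1$, so the bracket is nonpositive. If $m<1/2$, then $K=3/2$, and the bracket equals
$$\Big(\frac12-m\Big)\Big[\frac{\nu_--3/2}{2\nu_--1}-\frac{\nu_++3/2}{2\nu_++1}\Big].$$
This is negative, because the first fraction is less than $1/2$ and the second is greater. So (3.7) holds almost everywhere, and everywhere by continuity. ∎

## 4. The case of power and nearly power utilities

COROLLARY 4.1.

(i) *For a given utility, $D(\kappa)=0$ for all $\kappa>1$ if and only if, for every $q>0$,*
$$(\nu_--1)\int_0^1t^{-s_-}I(qt)\,dt\le(\nu_++1)\int_1^\infty t^{-s_+}I(qt)\,dt.$$
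*This holds in particular if $-cU''(c)/U'(c)\ge m$ for all $c>0$.*

(ii) *Let $U$ be a finite sum of terms $a_ic^{\gamma_i}$ with $a_i>0$ and $0<\gamma_i<1$, whose largest exponent $\gamma$ satisfies (1.2). For every $\kappa>1$, $D(\kappa)=0$ if $m\le1-\gamma$, and $D(\kappa)=\infty$ otherwise.*

(iii) *We have $D(\kappa)=0$ for all utilities and all $\kappa>1$ if and only if $\beta\le(1-m)(b+r)/2$. If $m\ge1$, then $D(\kappa)>0$ for all utilities and all $\kappa>1$.*

*Proof.* By (2.4), the inequality in (i) says that $Y\le Z$, so Theorem 1.1 applies. If the relative risk aversion is at least $m$, then $q^{1/m}I(q)$ is nondecreasing. So is $q^{1/m}Z(q)$, and this again says that $Y\le Z$.

In (ii), the relative risk aversion is at least $1-\gamma$, which settles the case $m\le1-\gamma$. Conversely, if $D(\kappa)<\infty$, then Lemma 3.4 gives $F'(z)=O(z^{-m})$ at infinity. Since $F(z)\ge U(rz)/\beta$, this forces $\gamma\le1-m$.

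For (iii), recall (2.2). If $\nu_-\le1$, then $D^*=0$ by (2.5). If $\nu_->1$, choose $k$ with $\max\{1,1/m\}<k<1-s_-$ and apply (ii) to $U(c)=c^{1-1/k}$. Finally, if $D(\kappa)=0$, then Lemma 3.4 gives $F'(z)\ge F'(1)z^{-m}$ for $z\le1$. Since $F\ge0$, this requires $m<1$. ∎

For the utility $3c^{1/3}+\frac32c^{2/3}$ in Figure 2 of Tourin and Zariphopoulou, under (1.2), the first-quadrant assumption therefore holds exactly when $b-r\le\sigma^2/3$.

The maximal debt can also be positive and finite. Suppose that $m<1$ and $\nu_->K$. Take $I(q)=q^{-k}+Aj(q)$, where $1<k<1/m$, $A>0$, and $j$ is smooth and nonincreasing, with $j=1$ near $0$ and $j=0$ on $[1,\infty)$. The contribution of $j$ to $Y$ is bounded, so $D^*<\infty$. At $q=1$, it equals $\nu_-$ times the contribution of $j$ to $Z$. The lower bound in (1.3) is therefore positive for large $A$.

*Proof of Theorem 1.2.*

i) *The utilities.* By (2.2), $1<1/m<1-s_-$. For $k\in(1,1/m)$ and small $\tau\ge0$, put
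$$\tilde v_\tau(q)=\frac{q^{1-k}}{k-1}+\tau\,\mathrm{Im}\,\frac{q^{1-k+i}}{k-1-i},\qquad\tilde U_\tau=\mathcal A\tilde v_\tau .$$
We have $\mathcal Aq^s=\frac12\theta^2(s_+-s)(s-s_-)q^s$. At $s=1-k$, this factor is positive and stays away from zero as $k\to1/m$. Hence $\tilde U_\tau$ and its first two derivatives agree with those of $\tilde U_0$ up to factors $1+O(\tau)$, uniformly in $q$ and in $k$ near $1/m$.

For small $\tau$, it follows that
$$U_\tau(c)=\inf_{q>0}\big(\tilde U_\tau(q)+cq\big)$$
is a real analytic utility. It satisfies (1.2) with $\gamma=1-1/k$, and its relative risk aversion is $1/k+O(\tau)$. By (2.3), its frictionless dual value is $\tilde v_\tau$. Thus
$$Z(q)=q^{-k}(1+\tau\sin\log q),\qquad\max_q\frac{Y(q)}{Z(q)}=m\Big(k+\frac\tau{\sqrt{1-\tau^2}}\Big).$$

Let $\tau_0>0$ be the value at which this maximum equals $1$. Then $\tau_0\to0$ as $k\to1/m$. Fix $k$ so close to $1/m$ that, for all $\tau\le2\tau_0$, the function $U_\tau$ is a utility with relative risk aversion within $\varepsilon$ of $m$.

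With $\Lambda=e^{2\pi k}$, we have $U_\tau(\Lambda c)=\Lambda^\gamma U_\tau(c)$. The functions $u$ and $u^0$ scale in the same way. So $\mathcal S$ is invariant under dilation by $\Lambda$, and
$$D(\kappa)\in\{0,\infty\}.\tag{4.1}$$

ii) *The costs cause a strict loss.* Take $\tau=\tau_0$ and $\kappa=\kappa_0$. By Theorem 1.1, $u=u^0$ and $F=f^0$. We show that $F\not\equiv v$.

Suppose that $F\equiv v$. The function $y^*$ is smooth, vanishes at $0+$, and is not the identity. So $(y^*)'\ne1$ on some interval $J=[z_0-\delta,z_0+\delta]\subset(0,\infty)$. Let $g:\mathbb R\to(-1,1)$ be smooth, with $g'<0$, $g'(0)=-1$ and $g''(0)=A$. Write $z=x+y$ and $\zeta=y-y^*(z)$, and put
$$\psi(x,y)=g(\zeta)-3(z-z_0)^2/\delta^2.$$

For small $\eta>0$, consider $u-v(z)+\eta\psi$ on $\Omega\cap\{z\in J\}$. It exceeds $-\eta$ at $(0,z_0)$. It is less than $-2\eta$ when $z$ is an endpoint of $J$, and near the line $x+\kappa y=0$. For $x\le0$, it decreases in $y$ when $z$ is fixed. It therefore has an interior maximum point with $x\ge0$, and $|u-v|\le2\eta$ there.

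The test function $\phi=v-\eta\psi+\text{const}$ has $L_2\phi=-\eta g'>0$ and, for small $\eta$, $L_1\phi>0$. So $L_0\phi\le0$ at the maximum point. Since $L_0[v(x+y)]=\frac12\sigma^2|v''|\zeta^2$, this yields
$$|v''(z)|\,\zeta^2+\eta\,y^2\big(1-(y^*)'(z)\big)^2g''(\zeta)\le c_1\eta\,\big(1+|g'(\zeta)|\big)$$
for all sufficiently small $\eta$, where $c_1$ does not depend on $g$.

As $\eta\to0$, this first forces $\zeta\to0$. Dividing by $\eta$ then gives
$$A\min_J\,(y^*)^2\big(1-(y^*)'\big)^2\le2c_1,$$
which is false for large $A$.

Thus $\Delta>0$ everywhere, by Lemma 3.1. Since $q^{k-1}\Delta(q)$ is continuous and periodic in $\log q$, there is $\delta_0>0$ such that $\Delta\ge2\delta_0q^{1-k}$.

iii) *Perturbation.* Let $\tau\in(\tau_0,2\tau_0)$ and $\kappa\ge\kappa_0$. Write $f_{\tau,\kappa}$ for the corresponding function $f^0$, which is nonincreasing in $\kappa$.

We have $\tilde U_\tau\le\rho\,\tilde U_{\tau_0}$ with $\rho=1+O(\tau-\tau_0)$, that is, $U_\tau(c)\le\rho\,U_{\tau_0}(c/\rho)$. Scaling policies by $1/\rho$ gives $\tilde f_{\tau,\kappa}\le\rho\,\tilde f_{\tau_0,\kappa_0}$. Also $\tilde v_\tau-\tilde v_{\tau_0}=O(\tau-\tau_0)\,q^{1-k}$. Hence, for $\tau$ close to $\tau_0$,
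$$\tilde v_\tau-\tilde f_{\tau,\kappa}\ge\delta_0q^{1-k}\qquad\text{for all }q>0\text{ and }\kappa\ge\kappa_0.$$

Put $c_0=\min\{(\nu_--1)|s_-|,\ (\nu_++1)s_+\}>0$. Applying (3.6) and (3.3) to $f_{\tau,\kappa}$, we get
$$\hat y-z\le Y-Z-c_0\delta_0q^{-k}\le\big(O(\tau-\tau_0)-c_0\delta_0\big)q^{-k}.$$
Fix $\tau>\tau_0$ so that the right side is negative, and take $U=U_\tau$. Lemma 3.3 gives $D(\kappa)=0$ for all $\kappa\ge\kappa_0$.

On the other hand, $D^*>0$ because $\tau>\tau_0$. By Theorem 1.1, $D(\kappa)>0$ for all $\kappa$ close to $1$. By (4.1), $D(\kappa)=\infty$ for these $\kappa$. ∎

For one value of the discount rate, the transition in Theorem 1.2 takes place at a single critical cost.

PROPOSITION 4.2. *If $\beta=(b+r)/2$, then for every utility*
$$D(\kappa)=\frac2{b-r}\,\sup_{q>0}\frac{\big(\beta\tilde F(q)-\tilde U(q)\big)^+}{q}.$$
*In particular, $D$ is nonincreasing in $\kappa$.*

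*Proof.* In this case (3.1) reads $\hat y-z=2(\beta\tilde f-\tilde U)/((b-r)q)$. The inequality $\ge$ follows from (3.8) and the continuity of $\tilde F$. The inequality $\le$ follows from Lemma 3.3, since $\tilde f^\ell\le\tilde F$. Finally, short positions are never needed, so $F$ is nonincreasing in $\kappa$. ∎

## 5. Numerical schemes

We now show that the left edge of the grid cannot be placed to the right of $x=-D(\kappa)$.

Consider finite grids $G_h\subset\{x\ge-\ell\}$ and solutions $V^h$ of equations
$$\Sigma_h(X,V^h(X),V^h)=0,\qquad X\in G_h.$$
Let $B\subset\Omega$ be a closed ball. We call the scheme *local, monotone and consistent in $B$* if the following conditions hold as $h\to0$.

(a) The grids become dense in $B\cap\{x\ge-\ell\}$.

(b) For $X\in G_h\cap B$, the quantity $\Sigma_h(X,t,V)$ depends only on values of $V$ within a distance $o(1)$ of $X$, and is nonincreasing in these values.

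(c) If $\phi$ is smooth with $\phi_x>0$, if $X_h\in G_h\cap B$ tends to $X$, and if $a_h\to0$, then
$$\liminf\Sigma_h\big(X_h,\phi(X_h)+a_h,\phi+a_h\big)\ge\min_iL_i\phi(X).$$

Condition (c) permits the boundary condition $L_2=0$ on the left edge. With $\ell=0$, the conditions hold away from the other three edges for the upwind differences of Tourin and Zariphopoulou, combined with the centred second difference in $y$ and solved as a stationary system. We do not analyse their time splitting.

THEOREM 5.1. *Fix the market, the utility and the costs, and let $0\le\ell<D(\kappa)$. There are a ball $B\subset\Omega$, centred on the line $x=-\ell$, and a number $\varepsilon_0>0$ such that every scheme which is local, monotone and consistent in $B$ satisfies*
$$\liminf_{h\to0}\ \max_{G_h\cap B}|V^h-u|\ge\varepsilon_0,$$
*whatever equations or boundary data it uses outside $B$.*

*Proof.* Let $g(y)=u(-\ell,y)$. The set of $y>\ell$ with $(-\ell,y)\notin\mathcal S$ is open and nonempty. Choose in it a point $y_0$ at which $g$ is twice differentiable, and put $X_0=(-\ell,y_0)$.

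The supergradients of $u$ at $X_0$ have the form $(p,g'(y_0))$, with $p\le g'(y_0)\le\kappa p$. Let $p_0$ be the largest such $p$. If $p_0=g'(y_0)$, then $X_0$ would maximize $u$ on its line $x+y=\text{const}$, contrary to $X_0\notin\mathcal S$. So we may choose
$$p_0<p_1<p_2<g'(y_0).$$

By upper semicontinuity of the superdifferential, $u_x\le p_1$ near $X_0$. Near $X_0$, therefore, $u$ lies above $g(y)+p_1(x+\ell)$ for $x\le-\ell$ and below it for $x\ge-\ell$.

A policy that starts at $X_0$ and does not trade keeps $x_t\le-\ell$. Testing such policies gives
$$\beta g(y_0)-\tfrac12\sigma^2y_0^2g''(y_0)-by_0g'(y_0)+r\ell p_1-\tilde U(p_1)\ge0.$$
The function $p\mapsto r\ell p-\tilde U(p)$ is strictly increasing. Hence, for small $\eta>0$, the function
$$\phi(x,y)=g(y_0)+g'(y_0)(y-y_0)+\tfrac12\big(g''(y_0)+\eta\big)(y-y_0)^2+p_2(x+\ell)$$
satisfies $L_0\phi(X_0)>0$. The choice of $p_2$ also gives $L_1\phi(X_0)>0$ and $L_2\phi(X_0)>0$. Moreover, $u-\phi$ has a strict local maximum $0$ at $X_0$, relative to $\{x\ge-\ell\}$.

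We finish with the argument of Barles and Souganidis (1991). Choose a ball $B$ around $X_0$ and $\delta>0$ such that $\min_iL_i(\phi+a)\ge\delta$ on $B$ for $|a|\le\delta$, and such that $u<\phi$ on $B\cap\{x\ge-\ell\}$ except at $X_0$. Let $B'$ be the concentric open ball of half the radius. Choose $\varepsilon_0\in(0,\delta]$ such that $u-\phi\le-3\varepsilon_0$ on $(B\setminus B')\cap\{x\ge-\ell\}$.

Suppose that $|V^h-u|\le\varepsilon_0$ on $G_h\cap B$ along a sequence $h\to0$. Let $a_h$ be the maximum of $V^h-\phi$ on $G_h\cap B$. By (a), all limit points of $a_h$ lie in $[-\varepsilon_0,\varepsilon_0]$. For small $h$, the maximum is thus attained at a point $X_h\in B'$. By (b),
$$0=\Sigma_h\big(X_h,V^h(X_h),V^h\big)\ge\Sigma_h\big(X_h,\phi(X_h)+a_h,\phi+a_h\big).$$
Pass to a subsequence along which $X_h$ converges and $a_h\to a$. Condition (c), applied to $\phi+a$, gives $0\ge\delta$, a contradiction. ∎

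## 6. Conclusions

For nonnegative Inada utilities satisfying (1.2), the left edge of the computational domain can be chosen from the frictionless solution. If $D^*$ is finite, the line $x=-D^*$ lies in the sell region at every cost. No line $x=-\ell$ with $0\le\ell<D^*$ has this property. If $0\le\ell<\sup_z(y^*(z)/K-z)$, then local, monotone and consistent schemes on large rectangles in $\{x\ge-\ell\}$ fail to converge at every cost. Between the two bounds the answer can depend on the costs, which does not happen for power utilities.

We have shown that $K$ cannot be replaced by $1$, but we do not claim that its value is optimal. Monotonicity of $D$ in the costs is proved only when $\beta=(b+r)/2$. Utilities that are unbounded below, and the artificial conditions on the two far edges of the rectangle, are not treated here.
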